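\documentclass{article}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Gaussian Differential Privacy of the Bootstrap\\ by the Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A private bootstrap publishes many noisy statistics of the same data, and their privacy costs accumulate. Dette and Graw (2025) showed how to calibrate the noise so that $B$ replications of the $m$ out of $n$ bootstrap satisfy $\mu$-Gaussian Differential Privacy as $B\to\infty$. Their proof rests on a central limit theorem for trade-off functions and on expansions for the moments of the privacy loss.

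We give a short, self-contained proof that uses neither. The mean value theorem places the guarantee of one replication, up to a negligible error, between two Gaussian testing problems with an observed random shift. Such problems compose exactly, and the law of large numbers gives the limit. The same comparison also yields the sharp asymptotic privacy constant for sampling with replacement.
\end{abstract}

\section{Introduction}

Published statistics can disclose information about the people whose records were used to compute them. {\it Differential Privacy} (DP), due to \citet{dwork}, limits this disclosure by randomization. Its formulation by \citet{dong}, called $f$-DP, measures the protection by the error probabilities of an adversary who tests between two datasets. It contains {\it Gaussian Differential Privacy} (GDP) as a special case.

Resampling is delicate in this framework, because a record can enter many resamples and can enter each of them several times. \citet{balle} bounded the cost of one sample drawn with replacement. \citet{wang} expressed this bound as a trade-off function and found its Gaussian limit under composition for the $n$ out of $n$ bootstrap. \citet[Theorem 3.1]{dette} established the limit for resamples of any size $m$, and their theorem is our subject. More recently, \citet{oneshot} obtained non-asymptotic guarantees for a different procedure, which adds noise to the final quantile instead of the replications.

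The proofs of \citet{wang} and \citet{dette} follow the same route. They solve a constrained optimization problem for one replication, compute three moment functionals of a mixture of trade-off functions, and follow these functionals through a symmetrization. They then apply the central limit theorem of \citet{dong}, which is derived from the Berry--Esseen theorem \citep[see][for further work on such limits]{pmk}. The work closest to our approach is that of \citet{raisa}, who avoid the central limit theorem for the Poisson subsampled Gaussian mechanism. They approximate its explicit output distribution by a normal distribution in Kullback--Leibler divergence. The repeated records and the symmetrization do not arise in their setting.

{\bf Our contribution:} We prove the theorem of Dette and Graw in full, including the fact that its trade-off function is a valid guarantee for the algorithm. The main step is an elementary inequality (Lemma \ref{lem:key}): subsampling at rate $p$ turns a small Gaussian shift $t$ into one between $pt/c$ and $cpt$, for any $c\in(1,2]$, up to an error of order $t^3$. Here $t$ is of order $B^{-1/2}$, so the errors of $B$ replications have a vanishing sum. What remains is the length of a vector with i.i.d.\ bounded coordinates. We never compute the symmetrized trade-off function, its derivative or a moment of its privacy loss, and no central limit theorem enters. As a by-product we find the best possible asymptotic constant. The consistency theorem of Dette and Graw is a separate result, which we do not revisit.

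{\bf Structure of the paper:} Section \ref{sec:background} fixes the notation. Section \ref{sec:main} states the results and discusses their range of validity. The proofs are in the appendix, where Section \ref{sec:proof} contains the entire argument for the main theorem.

\section{Background}\label{sec:background}

\subsection{$f$-Differential Privacy}

A test $\phi$ of $P$ against $Q$ is a measurable function with values in $[0,1]$. Its errors are $\alpha_\phi=\int\phi\,dP$ and $\beta_\phi=\int(1-\phi)\,dQ$, and the {\it trade-off function} of the pair is
\[
T(P,Q)(\alpha)=\inf\{\beta_\phi:\alpha_\phi\le\alpha\}.
\]
We identify random variables with their distributions in this notation. A function $f:[0,1]\to[0,1]$ is a trade-off function if and only if it is convex, continuous, non-increasing and satisfies $f(\alpha)\le 1-\alpha$ \citep[Proposition 1]{dong}. Tensor products are defined by $T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q')$.

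Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. By the Neyman--Pearson lemma, a standard normal vector $\mathbf Z$ and a fixed vector $v$ satisfy
\begin{equation}\label{eq:gauss}
T(\mathbf Z,\mathbf Z+v)=G_{\|v\|},\qquad\text{where}\quad G_s(\alpha)=\Phi\big(\Phi^{-1}(1-\alpha)-s\big).
\end{equation}

Datasets are {\it neighbors} if they differ in one entry. A mechanism $M$ is {\it $f$-DP} if $T(M(D),M(D'))\ge f$ for all neighbors $D,D'$, and {\it $t$-GDP} if this holds with $f=G_t$. For a $t$-GDP mechanism and a test $\phi$, put $\pi(D)=\E\,\phi(M(D))$. By the formula for $G_t$, changing one entry of $D$ increases $\Phi^{-1}(\pi(D))\in[-\infty,\infty]$ by at most $t$. Iterating gives the usual group privacy bound: if $D$ and $D'$ differ in at most $k$ entries, then
\begin{equation}\label{eq:group}
\Phi^{-1}(\pi(D'))\le\Phi^{-1}(\pi(D))+kt,
\qquad\text{that is,}\qquad 1-\pi(D')\ge G_{kt}(\pi(D)).
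\end{equation}

\subsection{$f$-DP Bootstrap}

For $S\in\mathcal X^n$, a bootstrap sample of size $m$ is $S_I=(S_{I_1},\ldots,S_{I_m})$, where $I$ is uniform on $\{1,\ldots,n\}^m$. Let $K\sim\mathrm{Bin}(m,1/n)$ count the occurrences of the index $1$ in $I$. Let $J$ have the conditional distribution of $K$ given $K\ge1$, and write
\[
p=\Prob(K\ge1)=1-(1-1/n)^m,\qquad w_i=\Prob(J=i)\quad(i=1,\ldots,m).
\]
The first two binomial moments give
\begin{equation}\label{eq:moments}
p\,\E J=\frac mn,\qquad p\,\E J^2=\frac mn\cdot\frac{n+m-1}{n}.
\end{equation}

The guarantee of one replication is built by two operations. The first is the mixture $H_t=mix(w,(G_t,G_{2t},\ldots,G_{mt}))$ of \citet{wang}. Its value at $\alpha\in(0,1)$ is $\sum_i w_iG_{it}(\alpha_i)$, where $\sum_iw_i\alpha_i=\alpha$ and the slopes $G_{it}'(\alpha_i)$ all agree; moreover $H_t(0)=1$ and $H_t(1)=0$. Equality of the slopes is the first-order condition of a convex minimization, so
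\begin{equation}\label{eq:mix}
H_t(\alpha)=\min\Big\{\sum_iw_iG_{it}(\alpha_i):\ \alpha_i\in[0,1],\ \sum_iw_i\alpha_i=\alpha\Big\}.
\end{equation}
A test that observes $J$ is a list of tests, one for each value of $J$. Hence \eqref{eq:mix} says that
\begin{equation}\label{eq:label}
H_t=T\big((J,Z),(J,Z+tJ)\big),\qquad Z\sim N(0,1)\text{ independent of }J.
\end{equation}

The second operation is the subsampling operator of \citet{dong},\footnote{The minus sign printed in the definition of $f_p=A_pf$ in the appendix of \citet{dette} is a misprint.}
\[
C_p(f)=\min\{A_pf,(A_pf)^{-1}\}^{\star\star},\qquad A_pf(\alpha)=pf(\alpha)+(1-p)(1-\alpha),
\]
where $g^{\star\star}$ is the closed convex envelope of $g$. We apply it only to $f=H_t$. In this case $A_pf$ is a decreasing bijection of $[0,1]$, and $C_p(f)$ is a trade-off function by the characterization above.

\section{$m$ out of $n$ Bootstrap}\label{sec:main}

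For a mechanism $M$ on $\mathcal X^m$, let $M^{(B)}(S)$ consist of $B$ independent copies of $M(S_I)$, each with its own index vector $I$. In Algorithm 2 of \citet{dette}, $M$ adds $N(0,\Delta^2/t^2)$ noise to a statistic of sensitivity $\Delta$, and is therefore $t$-GDP by \eqref{eq:gauss}. They choose $t$ as
\[
\mu_B^\star=\frac{\mu}{\sqrt{B\big(1-(1-\frac1n)^m\big)\frac{n+m-1}{n}\,\frac mn}}
=\frac{\mu}{p\sqrt{B\,\E J^2}},
\]
where the second equality follows from \eqref{eq:moments}.

\paragraph{Privacy Guarantee.}
For $t_B=\mu_B^\star$, the function $F_B$ below is the product $f_{B,1,boot_{m,n}}\otimes\cdots\otimes f_{B,B,boot_{m,n}}$ of Dette and Graw. The following statement thus contains their Theorem 3.1 and the extension in their Remark 3.1(1).

\begin{thm}\label{thm:main}
Fix $m,n\ge1$ and $\mu\in(0,\infty)$. Suppose that the numbers $t_B>0$ satisfy
\begin{equation}\label{eq:cal}
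\lim_{B\to\infty}p\,t_B\sqrt{B\,\E J^2}=\mu,
\end{equation}
and put $F_B=C_p(H_{t_B})^{\otimes B}$.
\begin{itemize}
\item[(i)] $F_B\to G_\mu$ uniformly on $[0,1]$ as $B\to\infty$.
\item[(ii)] For every $B$ and every $t_B$-GDP mechanism $M$, the mechanism $M^{(B)}$ is $F_B$-DP.
\end{itemize}
\end{thm}

\begin{rem}\label{rem:main}~
\begin{itemize}
\item[(1)] The algorithm also publishes a $\mu$-GDP point estimator with independent noise. The joint release is $G_\mu\otimes F_B$-DP, and this function converges uniformly to $G_{\sqrt2\mu}$.
\item[(2)] The same proof allows $m$ and $n$ to vary with $B$, provided that $m=O(n)$ and $Bp^4\to\infty$.
\end{itemize}
\end{rem}

\paragraph{Sharp constant.}
Part (i) gives the exact limit of the bound $F_B$, but the mechanism itself can be more private than this bound. The extremal case is the mean of data in $\{0,1\}$ with Gaussian noise, on the neighbors $S=(0,\ldots,0)$ and $S'=(1,0,\ldots,0)$. After multiplication by $mt_B$, its replications are
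\begin{equation}\label{eq:example}
Y_\ell=Z_\ell\ \text{ under }S,\qquad Y_\ell=Z_\ell+t_BK_\ell\ \text{ under }S'\qquad(\ell=1,\ldots,B),
\end{equation}
where all $Z_\ell\sim N(0,1)$ and $K_\ell\sim\mathrm{Bin}(m,1/n)$ are independent.

\begin{thm}\label{thm:sharp}
Under the assumptions of Theorem \ref{thm:main}, let
\[
\nu=\lim_{B\to\infty}\frac mn\,t_B\sqrt B=\mu\,\frac{\E J}{\sqrt{\E J^2}}\le\mu .
\]
For every sequence of $t_B$-GDP mechanisms $M_B$, all neighbors $S,S'$ (which may depend on $B$) and all $\alpha\in[0,1]$,
\[
\liminf_{B\to\infty}T\big(M_B^{(B)}(S),M_B^{(B)}(S')\big)(\alpha)\ge G_\nu(\alpha).
\]
In the example \eqref{eq:example}, the limit exists and equals $G_\nu(\alpha)$.
\end{thm}

For $m=n$ we obtain $\nu=\lim t_B\sqrt B$, which is the cost of $B$ runs on the original data. The additional factor $\sqrt{2-2/e}$ in the asymptotic guarantee of \citet{wang} can therefore be removed.

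\paragraph{Choice of $m$ and $B$.}
As in the proof of Dette and Graw, the limit in Theorem \ref{thm:main} is taken with $m$ and $n$ fixed. Some restriction of this kind is necessary: the conclusion fails along their rule of thumb $m\approx n/B$.

Indeed, let $n=mB$. Then $Bp\le1$, so $t_B=\mu_B^\star\ge\mu\sqrt{B/2}$. In \eqref{eq:example}, the test that rejects when $\max_\ell Y_\ell>t_B/2$ has errors
\[
\alpha_\phi\le B\,\Phi(-t_B/2)\to0,\qquad
\beta_\phi\le(1-1/n)^{mB}+\Phi(-t_B/2)\le e^{-1}+o(1).
\]
Thus the trade-off function of the published replications is at most $e^{-1}+o(1)$ at every $\alpha>0$. Since $G_s(\alpha)\to1$ as $\alpha\downarrow0$, they are not asymptotically $s$-GDP for any finite $s$ in this regime.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We compare functions $f,g:[0,1]\to[0,1]$ through their Bayes risks
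\[
R_f(a,b)=\inf_{\alpha\in[0,1]}\{a\alpha+bf(\alpha)\},\qquad a,b\ge0.
\]
Write $f\preceq_\eta g$ if $R_f(a,b)\le R_g(a,b)+\eta(a+b)$ for all $a,b\ge0$. For $\eta\ge0$, this holds in particular if $f\le g+\eta$. The relation is a form of the deficiency of \citet{lecam} and was used in the privacy setting by \citet{kaissis}. The first lemma collects classical facts about it \citep[see][]{torgersen}, which we prove for completeness.

\begin{lemma}\label{lem:risk}
Let $f,g,f_1,f_2,\ldots$ be trade-off functions.
\begin{itemize}
\item[(a)] If $f\preceq_\eta g$, then $f^{\otimes B}\preceq_{B\eta}g^{\otimes B}$.
\item[(b)] If $f\preceq_0g$, then $f\le g$. If $R_{f_B}\to R_{G_\mu}$ pointwise, then $f_B\to G_\mu$ uniformly.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $h=T(P,Q)$, where $P,Q$ have densities $u,v$ with respect to $P+Q$. Minimizing $a\alpha_\phi+b\beta_\phi=\int(au\phi+bv(1-\phi))$ pointwise gives the first of the identities
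\begin{equation}\label{eq:risk}
R_h(a,b)=\int\min\{au,bv\},\qquad R_{f\otimes h}(a,b)=\int R_f(au,bv),
\end{equation}
and the second follows from the first by Fubini's theorem. Since $\int(au+bv)=a+b$, the relation $f\preceq_\eta g$ implies $f\otimes h\preceq_\eta g\otimes h$. Now exchange the $B$ factors one at a time.

(b) A trade-off function is the supremum of its non-increasing affine minorants:
\begin{equation}\label{eq:dual}
f(\alpha)=\sup_{a\ge0}\{R_f(a,1)-a\alpha\}.
\end{equation}
This proves the first claim. For $\alpha>0$ only $a\in[0,1/\alpha]$ matter, because $R_f(a,1)\le1$. The functions $R_{f_B}(\cdot,1)$ are $1$-Lipschitz, so they converge uniformly on this interval, and $f_B(\alpha)\to G_\mu(\alpha)$. The convergence is uniform on $[0,1]$, as the $f_B\le1$ are non-increasing and $G_\mu$ is continuous with $G_\mu(0)=1$.
\end{proof}

The second lemma is the main step. For $p<1$ the difference between $A_pG_t$ and $G_{pt}$ is of order $t^2$, which is too large to be added up $B$ times. A slight change of the shift reduces the one-sided error to order $t^3$.

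\begin{lemma}\label{lem:key}
For $p\in(0,1]$, $c\in(1,2]$ and $t>0$,
\[
G_{cpt}-\frac{pt^3}{c-1}\ \le\ A_pG_t\ \le\ G_{pt/c}+\frac{pt^3}{c-1}.
\]
\end{lemma}

\begin{proof}
The squared derivative of $\sqrt\varphi$ is $x^2\varphi(x)/4\le1/8$, so $\sqrt{\varphi(x)}\le\sqrt{\varphi(y)}+|x-y|/\sqrt8$. Squaring and using $(u+v)^2\le cu^2+\frac{c}{c-1}v^2$ gives
\begin{equation}\label{eq:phi}
\varphi(x)\le c\,\varphi(y)+\frac{(x-y)^2}{4(c-1)}\qquad(x,y\in\mathbb R).
\end{equation}
The lemma is trivial at $\alpha\in\{0,1\}$. Otherwise put $z=\Phi^{-1}(1-\alpha)$. By the mean value theorem there are points $x_s\in[z-s,z]$ with
\[
G_s(\alpha)=1-\alpha-s\,\varphi(x_s),\qquad\text{and thus}\qquad A_pG_t(\alpha)=1-\alpha-pt\,\varphi(x_t).
\]
The points $x_t$, $x_{cpt}$ and $x_{pt/c}$ lie in $[z-2t,z]$, so \eqref{eq:phi} yields
\[
pt\,\varphi(x_t)\le cpt\,\varphi(x_{cpt})+\frac{pt^3}{c-1},
\qquad
\frac{pt}{c}\,\varphi(x_{pt/c})\le pt\,\varphi(x_t)+\frac{pt^3}{c-1}.
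\]
These are the two claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Fix $c\in(1,2]$, and write $t=t_B$ and $\eta=pt^3\,\E J^3/(c-1)$. By \eqref{eq:cal} we have $t=O(B^{-1/2})$, so $B\eta\to0$.

{\it One replication.} By \eqref{eq:mix}, $A_pH_t(\alpha)$ is the minimum of $\sum_iw_iA_pG_{it}(\alpha_i)$ subject to $\sum_iw_i\alpha_i=\alpha$. Applying Lemma \ref{lem:key} to each term gives
\[
H_{cpt}-\eta\le A_pH_t\le H_{pt/c}+\eta .
\]
Inverting a function exchanges $a$ and $b$ in its Bayes risk. Taking the closed convex envelope preserves the affine minorants, and hence the Bayes risk. Therefore
\begin{equation}\label{eq:Cp}
R_{C_p(H_t)}(a,b)=\min\{R_{A_pH_t}(a,b),\,R_{A_pH_t}(b,a)\}.
\end{equation}
Each $R_{H_s}$ is symmetric in $(a,b)$, because the map $(j,x)\mapsto(j,sj-x)$ exchanges the two distributions representing $H_s$ in \eqref{eq:label}. Both terms of the minimum thus obey the same bounds, and
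\begin{equation}\label{eq:sandwich}
H_{cpt}\preceq_\eta C_p(H_t)\preceq_\eta H_{pt/c}.
\end{equation}

{\it Composition.} Fix $a,b\ge0$ and put $r(s)=R_{G_s}(a,b)$. This function is bounded, and it is continuous because $|G_s-G_{s'}|\le|s-s'|$. Let $\mathbf J=(J_1,\ldots,J_B)$ consist of independent copies of $J$, and let $\mathbf Z$ be an independent standard normal vector. By \eqref{eq:label},
\[
H_s^{\otimes B}=T\big((\mathbf J,\mathbf Z),(\mathbf J,\mathbf Z+s\mathbf J)\big).
\]
Conditioning on $\mathbf J$ in the first identity of \eqref{eq:risk} and using \eqref{eq:gauss}, we see that its Bayes risk is $\E\,r(s\|\mathbf J\|)$. Hence \eqref{eq:sandwich} and Lemma \ref{lem:risk}(a) give
\[
\E\,r\big(cpt\|\mathbf J\|\big)-B\eta(a+b)\ \le\ R_{F_B}(a,b)\ \le\ \E\,r\big(pt\|\mathbf J\|/c\big)+B\eta(a+b).
\]
By the law of large numbers $\|\mathbf J\|^2/B\to\E J^2$ in probability, so $pt\|\mathbf J\|\to\mu$ in probability by \eqref{eq:cal}. The two bounds therefore converge to $r(c\mu)$ and $r(\mu/c)$. Letting $c\downarrow1$ shows that $R_{F_B}(a,b)\to r(\mu)=R_{G_\mu}(a,b)$, and Lemma \ref{lem:risk}(b) completes the proof.
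\end{proof}

The argument for part (ii) is the coupling and ``advanced joint convexity'' idea of \citet{balle}, written for a single test.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Write $t=t_B$. Let $S,S'$ be neighbors, differing without loss of generality in the first entry, and let $g=T(M(S_I),M(S'_I))$. By Lemma \ref{lem:risk} with $\eta=0$, it suffices to show that $R_g(a,b)\ge R_{C_p(H_t)}(a,b)$. We may assume $a\ge b$, because exchanging $S$ and $S'$ exchanges $a$ and $b$ on the left, and the right side is symmetric by \eqref{eq:Cp}.

Fix a test $\phi$, let $\pi$ be as in \eqref{eq:group}, and put
\[
x_0=\E[\pi(S_I)\mid K=0],\qquad x_1=\E[\pi(S_I)\mid K\ge1],\qquad y=\E[1-\pi(S'_I)\mid K\ge1].
\]
If a random dataset $D$ differs from $S'_I$ in at most $K$ entries, then \eqref{eq:group}, Jensen's inequality and \eqref{eq:mix} give
\[
y\ge\sum_iw_i\,G_{it}\big(\E[\pi(D)\mid K=i]\big)\ge H_t\big(\E[\pi(D)\mid K\ge1]\big).
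\]
The choice $D=S_I$ yields $y\ge H_t(x_1)$. Next, replace each $1$ in $I$ by an independent uniform element of $\{2,\ldots,n\}$. The resulting vector $I^0$ is uniform on $\{2,\ldots,n\}^m$ and independent of $K$, so the choice $D=S_{I^0}$ yields $y\ge H_t(x_0)$. (If $n=1$, then $p=1$, and we simply set $x_0=x_1$.)

Thus $y\ge H_t(x)$ for $x=\min\{x_0,x_1\}$. Since $S_I=S'_I$ when $K=0$, the errors of $\phi$ are $\alpha_\phi=(1-p)x_0+px_1$ and $\beta_\phi=(1-p)(1-x_0)+py$. As $a\ge b$,
\begin{align*}
a\alpha_\phi+b\beta_\phi&=(a-b)(1-p)x_0+ap\,x_1+b(1-p)+bp\,y\\
&\ge ax+b\,A_pH_t(x)\ \ge\ R_{C_p(H_t)}(a,b),
\end{align*}
where the last step uses \eqref{eq:Cp}. Taking the infimum over $\phi$ proves the claim.
\end{proof}

\subsection{Proof of Remark \ref{rem:main}}

(1) The second identity in \eqref{eq:risk} and Lemma \ref{lem:risk}(b) show that $\otimes$ is monotone, so the joint release is $G_\mu\otimes F_B$-DP. By the same identity and dominated convergence, $R_{F_B\otimes G_\mu}\to R_{G_\mu\otimes G_\mu}$. Now $G_\mu\otimes G_\mu=G_{\sqrt2\mu}$ by \eqref{eq:gauss}, and Lemma \ref{lem:risk}(b) applies.

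(2) We used that $m,n$ are fixed only to obtain $B\eta\to0$ and $\|\mathbf J\|^2/(B\,\E J^2)\to1$ in probability. Conditioning on the first occurrence of the index $1$ shows that $J$ is stochastically dominated by $1+K$. Hence $\E J^4=O(1)$ if $m=O(n)$. Since $J\ge1$, Chebyshev's inequality gives the second statement, and \eqref{eq:cal} gives $B\eta=O(p^{-2}B^{-1/2})\to0$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Fix $c\in(1,2]$, and write $t=t_B$, $s=tm/n$ and $\eta=3(mt)^3/(c-1)$. We claim that every test $\phi$ of $M_B(S_I)$ against $M_B(S'_I)$ satisfies
\begin{equation}\label{eq:single}
\beta_\phi\ge G_{cs}(\alpha_\phi)-\eta .
\end{equation}
Put $z(D)=\Phi^{-1}(\pi(D))$. Any two elements of $\mathcal X^m$ differ in at most $m$ entries. By \eqref{eq:group}, either $\pi$ is identically $0$ or identically $1$, in which case \eqref{eq:single} is trivial, or all values $z(D)$ lie in a closed interval $U$ of length $mt$. In the latter case $z_0=\Phi^{-1}(\alpha_\phi)$ also lies in $U$, because $\alpha_\phi$ is an average of values of $\pi$.

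Let $x$ maximize $\varphi$ on $U$. Since $|z(S'_I)-z(S_I)|\le Kt$ and $t\,\E K=s$,
\[
1-\beta_\phi-\alpha_\phi=\E\big[\Phi(z(S'_I))-\Phi(z(S_I))\big]\le s\,\varphi(x).
\]
On the other hand, for some $y\in[z_0,z_0+cs]$,
\[
1-G_{cs}(\alpha_\phi)-\alpha_\phi=\Phi(z_0+cs)-\Phi(z_0)=cs\,\varphi(y).
\]
Here $s\le mt$ and $|x-y|\le3mt$, so \eqref{eq:phi} gives $s\varphi(x)\le cs\,\varphi(y)+\eta$. This proves \eqref{eq:single}.

By \eqref{eq:gauss} we have $G_{cs}^{\otimes B}=G_{cs\sqrt B}$. Hence \eqref{eq:single}, Lemma \ref{lem:risk}(a) and \eqref{eq:dual} show that, for every $a\ge0$,
\[
T\big(M_B^{(B)}(S),M_B^{(B)}(S')\big)(\alpha)\ge R_{G_{cs\sqrt B}}(a,1)-a\alpha-B\eta(a+1).
\]
Let $B\to\infty$, so that $s\sqrt B\to\nu$ and $B\eta\to0$. Then let $c\downarrow1$ and take the supremum over $a$. By \eqref{eq:dual}, the resulting lower bound is $G_\nu(\alpha)$.

Finally, in \eqref{eq:example} consider the test that rejects when $B^{-1/2}\sum_\ell Y_\ell>\Phi^{-1}(1-\alpha)$. It has type I error $\alpha$ and type II error $\E\,G_{V_B}(\alpha)$, where $V_B=t_BB^{-1/2}\sum_\ell K_\ell$. The law of large numbers gives $V_B\to\nu$ in probability, so the type II error converges to $G_\nu(\alpha)$. This is the matching upper bound. \qed

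\end{document}
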